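\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Cp}{\mathsf{C}_{\textnormal{p-sum}}}
\newcommand{\Ca}{\mathsf{C}_{\textnormal{a-sum}}}
\newcommand{\Cpa}{\mathsf{C}_{\textnormal{ap-sum}}}

\title{Input-Dependent Dither and Sum-Capacity Bounds\\ of Two-User Optical Intensity Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Li, Chen, and Zhou: in Gaussian noise of variance $\sigma^2$, a two-user optical intensity multiple access channel whose only constraints are peak limits adding up to one has sum-capacity at least $\frac12\log\bigl(1+\frac{1}{2\pi e\sigma^2}\bigr)$. The original proof splits a uniform random variable between the users and then quotes the entropy power inequality. We keep the split and replace the quoted inequality by a direct calculation of a few lines. The idea is to add to the input a Gaussian dither that is an increasing function of that input. The same calculation proves the other two theorems of Li, Chen, and Zhou, which involve average-intensity constraints.
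\end{abstract}

\noindent\textbf{\textit{Index terms---}} Dither, entropy power inequality, multiple access channel, optical communication, sum-capacity.

\section{Introduction}

In an optical wireless link with intensity modulation and direct detection, the transmitted signal is a light intensity. It is therefore nonnegative, and hardware and safety requirements limit its peak, its mean, or both. For one user in Gaussian noise, capacity bounds that meet at high signal-to-noise ratio (SNR) are given in~\cite{LMW}. The lower bounds there combine an input of maximum entropy with the entropy power inequality (EPI).

In a multiple access channel (MAC), the receiver sees a sum of independent inputs, and it is not obvious that this sum can have the maximum-entropy distribution. Bounds for this channel were developed in~\cite{CAAA,ZZ}. For two peak-limited users, those of Zhou and Zhang~\cite{ZZ} left a high-SNR gap of at most $0.09$ bits. Li, Chen, and Zhou~\cite[Thm.~1]{LCZ} closed the gap for the sum-capacity. They proved that, for peak limits adding up to one and any noise variance $\sigma^2>0$,
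\begin{equation}\label{eq:main}
\Cp\ \ge\ \frac12\log\left(1+\frac{1}{2\pi e\sigma^2}\right).
\end{equation}

Their proof has two steps. First, the binary digits of a uniform random variable are shared between the users. Second, the EPI is quoted. The first step is elementary, so the depth of the proof lies in the EPI. Proofs of that inequality use, for example, Fisher information along the heat flow~\cite{Stam}, the sharp Young inequality~\cite{Lieb}, or the derivative of mutual information with respect to SNR~\cite{GSV}. The simplest one we know is Rioul's~\cite{Rioul1,Rioul2}. It passes to Lieb's form of the EPI, represents the summands as functions of two Gaussians, rotates the Gaussian pair, conditions on one rotated coordinate, changes variables in the conditional entropy, and applies Jensen's inequality.

In this paper we prove~\eqref{eq:main} without quoting the EPI. The contributions are the following.
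\begin{enumerate}
\item \textit{A Direct Proof for the Peak-Limited MAC:} Write the uniform input as $U=\Phi(G)$ with $G$ standard Gaussian, and let $Y=U+Z$ be the output. For $\tau>0$ the variable $V=U+\tau G$ is a relabeling of $U$, so
\[
\I(U;Y)\ \ge\ \h(V)-\h(V-Y).
\]
The density of $V$ is known and $V-Y$ is Gaussian. One use of Jensen's inequality then gives~\eqref{eq:main}. Lieb's form, the rotation, and the conditional change of variables are not needed. The whole proof consists of Proposition~\ref{prop:unif} and Lemma~\ref{lem:unif}.
\item \textit{The Remaining Constraints:} The same calculation applies to exponential and truncated exponential inputs. This yields Theorems~2 and~3 of~\cite{LCZ}, the lower bounds under average constraints and under joint peak and average constraints.
\end{enumerate}

Several ingredients are borrowed. The digit split is that of~\cite{LCZ}, and Remark~\ref{rem:necessary} shows that~\eqref{eq:main} itself forces such a decomposition to exist. Dithering the input and bounding its conditional entropy through an estimation error is the method of Ozarow and Wyner~\cite{OW}, who used a discrete input and an independent uniform dither. Representing the input as a monotone function of a Gaussian follows Rioul. Our bound on $\h(V)$ is a one-dimensional instance of the entropic Brunn--Minkowski inequality; see~\cite[Example~6]{AC}. What we add is their combination through the single variable $V$, which we have not seen elsewhere. The saving is measured against proofs that include a proof of the EPI, and it relies on the noise being Gaussian. Remark~\ref{rem:rioul} gives the exact relation to Rioul's argument.

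Sec.~\ref{sec:model} fixes the model, and Sec.~\ref{sec:decomp} constructs the inputs. Sec.~\ref{sec:cap} proves the capacity bounds, and Sec.~\ref{sec:concl} concludes.

\textbf{Notation:} We write $\h(\cdot)$ for differential entropy, $\I(\cdot;\cdot)$ for mutual information, and $p_V$ for the density of $V$. The standard Gaussian density is $\varphi(g)=e^{-g^2/2}/\sqrt{2\pi}$, and $\Phi$ is its distribution function. All logarithms are natural.

\section{Channel Model}\label{sec:model}

The receiver observes
\begin{equation}
Y=X_1+X_2+Z,
\end{equation}
where $X_1,X_2\ge0$ are the inputs and $Z\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, is independent of them. The peak-intensity constraints are $X_j\le\A_j$, and the average-intensity constraints are $\E[X_j]\le\sE_j$, with $\A_j,\sE_j>0$ for $j=1,2$. As in~\cite{LCZ}, we rescale so that $\A_1+\A_2=1$ whenever peak constraints are present, and $\sE_1+\sE_2=1$ otherwise. The sum-capacities under peak, average, and joint constraints are $\Cp$, $\Ca$, and $\Cpa$.

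Call $(X_1,X_2)$ \emph{admissible} if its components are independent and obey the constraints in force. Like~\cite{LCZ}, we start from the MAC coding theorem~\cite{EK}, \cite[Lem.~1]{ZZ}: for every admissible pair, the sum-capacity is at least
\begin{equation}\label{eq:rate}
\I(X_1+X_2;Y)=\h(Y)-\tfrac12\log(2\pi e\sigma^2),
\end{equation}
and $\Cp$ equals the supremum of~\eqref{eq:rate} over the pairs admissible under peak constraints.

\section{Decomposition of Random Variables}\label{sec:decomp}

This section proves three known decompositions, one for each type of constraint. Only the first is needed for~\eqref{eq:main}.

\subsection{Decomposition of a uniform random variable}

\begin{proposition}[{\cite[Prop.~1]{LCZ}}]\label{prop:unif}
Let $U$ be uniform on $(0,1)$ and let $0<a<1$. Then $U=U_1+U_2$ with $U_1\in[0,a]$ and $U_2\in[0,1-a]$ independent.
\end{proposition}

\begin{proof}
Take binary expansions $U=\sum_{j\ge1}B_j2^{-j}$ and $a=\sum_{j\ge1}\epsilon_j2^{-j}$. Each value of $(B_1,\dots,B_n)$ corresponds to an interval of length $2^{-n}$, so the $B_j$ are independent fair bits. The variables
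\[
U_1=\sum_{j\ge1}\epsilon_jB_j2^{-j}\le a,\qquad
U_2=\sum_{j\ge1}(1-\epsilon_j)B_j2^{-j}\le 1-a
\]
add up to $U$ and depend on disjoint sets of bits.
\end{proof}

\subsection{Decomposition of an exponential random variable}

\begin{proposition}[{\cite{Verdu}}]\label{prop:exp}
Let $0<a<1$. There are independent $U_1,U_2\ge0$, with means $a$ and $1-a$, whose sum is exponential with mean $1$.
\end{proposition}

\begin{proof}
Let $T_1,T_2,B$ be independent, with $T_1,T_2$ exponential of mean $1$ and $B$ Bernoulli of mean $1-a$. Put $U_1=aT_1$ and $U_2=BT_2$. For $s\ge0$,
\[
\E\bigl[e^{-s(U_1+U_2)}\bigr]=\frac1{1+as}\left(a+\frac{1-a}{1+s}\right)=\frac1{1+s}.\qedhere
\]
\end{proof}

\subsection{Decomposition of a truncated exponential random variable}

For $b>0$ and $\eta\ge0$, define
\begin{equation}
w(b,\eta)=\int_0^be^{-\eta u}\,du,\qquad
f(b,\eta)=\frac{1}{w(b,\eta)}\int_0^bue^{-\eta u}\,du.
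\end{equation}
The density $e^{-\eta u}/w(b,\eta)$ on $(0,b)$ has mean $f(b,\eta)$ and entropy $\eta f(b,\eta)+\log w(b,\eta)$.

\begin{proposition}[{\cite[Props.~2 and~6]{LCZ}}]\label{prop:trunc}
Let $k$ and $kl$ be positive integers, let $\eta\ge0$, and let $U$ have density $e^{-\eta u}/w(l,\eta)$ on $(0,l)$. Then $U=U_1+U_2$ with $U_1\in[0,\frac1k]$ and $U_2\in[0,l-\frac1k]$ independent, and $\E[U_1]=f(\frac1k,\eta)$.
\end{proposition}

\begin{proof}
Put $U_2=\lfloor kU\rfloor/k$ and $U_1=U-U_2$. On the product set $[0,\frac1k)\times\{0,\frac1k,\dots,l-\frac1k\}$, the pair has density proportional to $e^{-\eta u_1}e^{-\eta u_2}$ with respect to Lebesgue measure times counting measure. This gives both the independence and the mean of $U_1$.
\end{proof}

\section{Capacity Results}\label{sec:cap}

We first bound the rate of a uniform input on a single-user channel, and then treat the three types of constraint in turn.

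\subsection{A Single-User Lower Bound by Dithering}

The following inequality is classical and is usually read off from the EPI~\cite{LMW}. Its direct proof is the core of this paper.

\begin{lemma}\label{lem:unif}
Let $U$ be uniform on $(0,1)$ and independent of $Z\sim\mathcal N(0,\sigma^2)$, and let $Y=U+Z$. Then
\[
\I(U;Y)\ge\frac12\log\left(1+\frac1{2\pi e\sigma^2}\right).
\]
\end{lemma}

\begin{proof}
Put $c=2\pi e\sigma^2$ and $\tau=c/\sqrt{2\pi e}$. The variable $G=\Phi^{-1}(U)$ is standard Gaussian and independent of $Z$. Define
\[
V=U+\tau G=\Phi(G)+\tau G.
\]
This is an increasing function of $G$ with derivative $\varphi(G)+\tau$, so $p_V(V)=\varphi(G)/(\varphi(G)+\tau)$. The function $x\mapsto\log(1+\tau\sqrt{2\pi}\,e^{x/2})$ is convex and $\E[G^2]=1$, so Jensen's inequality gives
\begin{equation}\label{eq:hV}
\h(V)=\E\left[\log\left(1+\tau\sqrt{2\pi}\,e^{G^2/2}\right)\right]\ge\log\left(1+\tau\sqrt{2\pi e}\right)=\log(1+c).
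\end{equation}
The expectation is finite, since the integrand is at most $G^2/2$ plus a constant.

Next, $V-Y=\tau G-Z$ is Gaussian with variance $\tau^2+\sigma^2=(c^2+c)/(2\pi e)$. Hence
\begin{equation}\label{eq:hVY}
\h(V|Y)=\h(V-Y|Y)\le\h(V-Y)=\tfrac12\log(c^2+c).
\end{equation}
Since $U$ and $V$ determine each other,
\[
\I(U;Y)=\h(V)-\h(V|Y)\ge\log(1+c)-\frac12\log(c^2+c)=\frac12\log\left(1+\frac1c\right).\qedhere
\]
\end{proof}

\begin{remark}
The dither is never transmitted, so it is free of the intensity constraints. It helps because it moves together with $U$ but is independent of $Z$. Its width is added linearly in~\eqref{eq:hV}, and only in quadrature in~\eqref{eq:hVY}. By the Cauchy--Schwarz inequality, our $\tau$ maximizes the resulting ratio $(1+\tau\sqrt{2\pi e})/\sqrt{\sigma^2+\tau^2}$.
\end{remark}

\begin{remark}\label{rem:rioul}
When the proof in~\cite[Sec.~III]{Rioul2} is applied to $U$ and $Z$ with $\lambda=1/(1+c)$, the rotated coordinate on which it conditions is a multiple of $V-Y$. The two arguments therefore discard the same term $\I(Y;V-Y)$. Rioul bounds the entropy of the output, and for this he expresses the output in the rotated coordinates and changes variables conditionally. We bound the conditional entropy of the relabeled input instead. The only change of variables left is then the scalar one in~\eqref{eq:hV}, which does not involve the noise.
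\end{remark}

\subsection{Peak-Intensity Constrained MAC}

\begin{theorem}[{\cite[Thm.~1]{LCZ}}]\label{thm:peak}
For all $\A_1,\A_2>0$ with $\A_1+\A_2=1$ and all $\sigma>0$,
\[
\Cp\ge\frac12\log\left(1+\frac1{2\pi e\sigma^2}\right).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:unif} with $a=\A_1$ gives an admissible pair whose sum is uniform on $(0,1)$. Apply Lemma~\ref{lem:unif} to this sum.
\end{proof}

The high-SNR limit is deduced in~\cite{LCZ} from McKellips' upper bound~\cite{McK}. For completeness we prove a cruder bound of the same type, which suffices.

\begin{corollary}[{\cite{LCZ}}]\label{cor:peak}
For all $\A_1,\A_2>0$ with $\A_1+\A_2=1$,
\[
\lim_{\sigma\to0}\{\Cp+\log\sigma\}=-\tfrac12\log(2\pi e).
\]
\end{corollary}

\begin{proof}
Let $d(y)$ be the distance from $y$ to $[0,1]$. Then $q(y)=e^{-d(y)/\sqrt\sigma}/(1+2\sqrt\sigma)$ is a probability density. Every admissible pair satisfies $d(Y)\le|Z|$. As relative entropy is nonnegative,
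\[
\h(Y)\le\E[-\log q(Y)]\le\log(1+2\sqrt\sigma)+\frac{\E|Z|}{\sqrt\sigma}\le3\sqrt\sigma.
\]
With~\eqref{eq:rate} and Theorem~\ref{thm:peak}, this gives $0\le\Cp+\frac12\log(2\pi e\sigma^2)\le3\sqrt\sigma$.
\end{proof}

\begin{remark}\label{rem:necessary}
Corollary~\ref{cor:peak}, and hence Theorem~\ref{thm:peak}, implies in turn that some admissible pair has an exactly uniform sum. Indeed, choose $\sigma_n\to0$ and admissible pairs whose outputs satisfy $\h(Y_n)\to0$. By compactness, a subsequence of the pairs converges in distribution to an admissible pair, with sum $S\in[0,1]$. Along it, $Y_n\to S$ in distribution and $\E[Y_n^2]\to\E[S^2]$. Lower semicontinuity of relative entropy with respect to $\mathcal N(0,1)$ gives $\h(S)\ge0$, so $S$ is uniform.
\end{remark}

\subsection{Average-Intensity Constrained MAC}

For the remaining two theorems we repeat the calculation with a nonuniform input. The result is the EPI with one Gaussian summand, for the densities we need.

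\begin{lemma}\label{lem:gen}
Let $U$ be independent of $Z\sim\mathcal N(0,\sigma^2)$, and let $Y=U+Z$. Assume that $U$ has finite variance and finite entropy, and that $p_U$ is continuous and positive on an open interval and zero elsewhere. Then
\[
\I(U;Y)\ge\frac12\log\left(1+\frac{e^{2\h(U)}}{2\pi e\sigma^2}\right).
\]
\end{lemma}

\begin{proof}
Neither side changes when $U$ and $Z$ are scaled by the same positive factor, so assume $\h(U)=0$. Let $F$ be the distribution function of $U$. Then $G=\Phi^{-1}(F(U))$ is standard Gaussian, and is an increasing function of $U$ with derivative $p_U(U)/\varphi(G)$. Define $c$, $\tau$, and $V=U+\tau G$ as in Lemma~\ref{lem:unif}. By a change of variable, and Jensen's inequality for the convex function $(x,y)\mapsto\log(e^x+\tau e^y)$,
\[
\h(V)=\E\left[\log\left(\frac1{p_U(U)}+\frac\tau{\varphi(G)}\right)\right]\ge\log\left(e^{\h(U)}+\tau e^{\h(G)}\right)=\log(1+c).
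\]
The expectation is finite because $\log p_U(U)$ and $\log\varphi(G)$ are integrable. This replaces~\eqref{eq:hV}, and the rest of the proof of Lemma~\ref{lem:unif} applies unchanged.
\end{proof}

\begin{theorem}[{\cite[Prop.~2]{ZZ}, \cite[Thm.~2]{LCZ}}]
For all $\sE_1,\sE_2>0$ with $\sE_1+\sE_2=1$ and all $\sigma>0$,
\[
\Ca\ge\frac12\log\left(1+\frac e{2\pi\sigma^2}\right).
\]
\end{theorem}

\begin{proof}
As in~\cite{ZZ}, take the pair of Proposition~\ref{prop:exp} with $a=\sE_1$. It is admissible, and its sum is exponential with entropy $1$. Apply Lemma~\ref{lem:gen}.
\end{proof}

\subsection{Peak- and Average-Intensity Constrained MAC}

\begin{theorem}[{cf.~\cite[Thm.~3]{LCZ}}]\label{thm:both}
Let $\A_1,\A_2>0$ with $\A_1+\A_2=1$, let $k\ge1/\A_1$ be an integer, and put $l=(k+1-\lceil\A_1k\rceil)/k$. If $\eta\ge0$ satisfies
\begin{equation}\label{eq:means}
f(\tfrac1k,\eta)\le\sE_1\quad\text{and}\quad f(l,\eta)-f(\tfrac1k,\eta)\le\sE_2,
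\end{equation}
then, for all $\sigma>0$,
\[
\Cpa\ge\frac12\log\left(1+\frac{e^{2\eta f(l,\eta)}\,w(l,\eta)^2}{2\pi e\sigma^2}\right).
\]
\end{theorem}

\begin{proof}
Since $1\le\lceil\A_1k\rceil\le k$, the number $kl$ is an integer between $1$ and $k$. Take the pair of Proposition~\ref{prop:trunc}. It meets the peak constraints because $\frac1k\le\A_1$ and $l-\frac1k=1-\lceil\A_1k\rceil/k\le\A_2$. It meets the average constraints by~\eqref{eq:means}. Its sum has entropy $\eta f(l,\eta)+\log w(l,\eta)$, and Lemma~\ref{lem:gen} applies.
\end{proof}

\begin{remark}
Both cases of~\cite[Thm.~3]{LCZ} follow. The first is $\eta=0$, where $f(b,0)=b/2$ and $w(l,0)=l$. The second takes the least $\eta>0$ satisfying~\eqref{eq:means}, with $w(l,\eta)=(1-e^{-\eta l})/\eta$. The exponent printed there is $2l\eta f(l,\eta)$, which is at most ours because $l\le1$.
\end{remark}

\section{Conclusion and Future Works}\label{sec:concl}

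The sum-capacity bound of Li, Chen, and Zhou for two peak-limited users follows, at every SNR, from their digit split and two entropy estimates for one auxiliary variable. The same estimates prove their two theorems with average constraints.

The argument uses the Gaussian noise to evaluate $\h(V-Y)$, so it does not give the EPI for two arbitrary summands. Nor does it settle the high-SNR sum-capacity under general joint peak and average constraints, which was left open in~\cite{LCZ}.

\end{document}
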